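# The Price of Foresight in Tracking Linear-threshold Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much an adversary gains by knowing the future of a shifting linear-threshold concept. The concept is an arbitrary random process, and the adversary who picks the instances sees it $k$ trials ahead. Existing mistake bounds charge for all movement of the target weights. We show that only the predictable movement, $\bar H$, needs to be charged. Let $\delta$ be the margin and $L$ the usual logarithmic term of Winnow. Without foresight or noise, tracking Winnow makes $O(\bar HL/\delta^2)$ expected mistakes. Foresight multiplies this by $\min(k+1,L/\delta)$. We give an efficient algorithm, which does not know $k$, whose multiplier is only
$$\ln^2\min(k+2,1/\delta)+\min\big(\delta k,\ \delta\sqrt{kL},\ L\big).$$
When instances may have a sufficiently large power of $1/\delta$ active attributes, the first multiplier is tight for Winnow and the second is optimal among all algorithms, up to constants, for every $k$.

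**Keywords:** Winnow, Concept Tracking, Martingales, Lower Bounds

## 1. Introduction

In this paper, we ask how many of the mistakes made in tracking a concept are caused by the adversary knowing where the concept will go.

We work in the on-line model of Littlestone (1988). On each trial the learner sees an instance $X^t\in[0,1]^n$, guesses its label, and is then told the answer. Mesterharm (2003) showed that Winnow with a minimum weight tracks a shifting linear-threshold concept with $O(H(C)L/\delta^2)$ mistakes. Here $H(C)$ is the total upward movement of the target weights, $\delta$ is the margin, and $L$ is logarithmic in $\max\|X^t\|_1/\delta$ for Boolean instances. After his Lemma 7, he observes that the adversary suggested by the proof must recognize the local maxima and minima of each target weight as they occur. It therefore needs to know the future. He does not pursue what this knowledge is worth.

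To give the question meaning, we let the concept be random and let the adversary see $k$ trials ahead. We replace $H(C)$ by $\bar H$, which counts only the movement that can be predicted one trial in advance. The difference can be arbitrarily large. Suppose two weights start at 1 and pass an amount $1/m$ back and forth on fair coin tosses until one reaches zero. Then $\bar H=2$, while the expectation of $H(C)$ is $2+m$.

The table gives some values of the factor by which foresight multiplies $\bar HL/\delta^2$. Every entry has a matching lower bound.

| Foresight | Tracking Winnow | Best algorithm |
|---|---|---|
| none | $1$ | $1$ |
| $2\le k\le 1/\delta$ | $k$ | $\ln^2k$ |
| unlimited | $L/\delta$ | $L+\ln^2(1/\delta)$ |

Thus unpredictable drift is free when the adversary cannot see it coming. With unlimited foresight, Winnow degrades from $1/\delta^2$ to $1/\delta^3$, and a better algorithm avoids this. However, the logarithmic dependence on the number of active attributes becomes squared, and no algorithm avoids that.

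The closest earlier results are those of Mesterharm (2003), Auer and Warmuth (1998) and Kivinen et al. (2002). All depend on the length of the path taken by the concept, as do the optimal dynamic regret bounds of Zhang et al. (2018). Hall and Willett (2013) discount movement that follows a known model and charge for the remainder, which is the opposite of what we do. Zhang et al. (2023) and Jacobsen and Orabona (2024) measure variation on several time scales, and the latter show that the sum of squared steps cannot simply replace path length. Their bounds treat the path as fixed and grow with the number of trials. Work on drifting distributions, such as Ma et al. (2026), assumes independently drawn examples. We know of no earlier bound that depends on what the adversary knows about the future concept.

Section 2 states the model, the algorithms and the bounds. Section 3 proves the upper bounds, and Section 4 discusses them. Section 5 proves the lower bounds by studying four specific problems. Section 6 concludes.

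## 2. Problem Statement and Solution

The learner knows constants $0<\delta\le1/2$, $\lambda\ge1$ and $0<\zeta\le1$. Every instance has $\|X^t\|_1\le\lambda$, and every nonzero attribute value is at least $\zeta$. Let $L=\ln(\lambda/(\delta\zeta))$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. All constants in asymptotic notation are absolute.

### 2.1 Algorithms

A mistake is a *promotion* if the label is 1 and a *demotion* if it is 0. Let $g_i^t=x_i^t$ on a promotion, $g_i^t=-x_i^t$ on a demotion, and $g_i^t=0$ otherwise.

**Tracking Winnow** (with the parameters of Mesterharm, 2003)

- *Initialization.* Let $\alpha=1+\delta$, $\varepsilon=\delta/(50\lambda)$ and $w_i=\varepsilon$.
- *Prediction.* Predict 1 exactly when $\sum_iw_ix_i^t\ge1$.
- *Update.* Set $w_i\leftarrow\max(\varepsilon,\alpha^{g_i^t}w_i)$.

The new algorithm gives each attribute a slow weight $w$, two fast weights $w_+,w_-$, and a few counters $s_j$. The slow weight plays the role of Winnow. The fast weights absorb large changes that the adversary has seen coming, and the counters absorb small ones. Let
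$$\kappa=\delta/100,\qquad a=\kappa/\lambda,\qquad B=a+2/\zeta,\qquad J=\lceil\log_2(1/\kappa)\rceil .$$
Note that $\ln(B/a)=O(L)$. We omit the attribute index where possible.

**Algorithm $A_k$**

- *Parameters.* Let $I$ be the least positive integer with $2^{-I}\le(k+1)\delta$, so $I<J$. Let $\eta=\kappa/(J-I)$. Let $\beta=1/6$ if $k<L$, $\beta=\frac16\sqrt{L/k}$ if $L\le k<\infty$, and $\beta=\kappa$ if $k=\infty$.
- *Initialization.* Set $w=w_+=w_-=a$, and $s_j=0$ for $I<j\le J$.
- *Prediction.* For each attribute let $p=1+\sum_js_j$ and $W=(w+w_+)p-w_-$. Predict 1 exactly when $\sum_iW_ix_i^t\ge1$.
- *Update.* Multiply $w$ by $1+\kappa pg$, $w_+$ by $1+\beta pg$, and $w_-$ by $1-\beta g$, and clip each to $[a,B]$. Add $\eta g$ to each $s_j$ and clip it to $[-2^{2-j},2^{2-j}]$.

We always have $|p|\le3$. The algorithm $A$ runs $A_k$ for $k=0$, $k=\infty$, and each power of two from 1 up to $2L/\delta^2$. Each copy updates on its own mistakes, and $A$ combines their predictions by Weighted Majority (Littlestone and Warmuth, 1994).

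### 2.2 Concept

Let $(\mathcal F_t)_{t\ge0}$ be a filtration. The concept sequence $C$ consists of nonnegative integrable weight vectors $U^t=(u_1^t,\dots,u_n^t)$, for $1\le t\le T$, where $U^t$ is $\mathcal F_t$-measurable. Put $U^0=0$, and $U^t=U^T$ for $t>T$. The noise of an example with label $y^t\in\{0,1\}$ is
$$\aleph^t=\big(\delta-(2y^t-1)(U^t\cdot X^t-1)\big)^+ .$$

The adversary has *foresight $k$* if $(X^t,y^t)$ is $\mathcal F_{t+k}$-measurable for every $t$. Foresight $\infty$ places no restriction on the examples. An adversary with foresight 0 still knows the current concept and its whole history.

Mesterharm's measure can be written as $H(C)=\sum_{i,t}(u_i^t-u_i^{t-1})^+$. We use
$$\bar H(C)=\sum_i\bar h_i,\qquad \bar h_i=\sum_{t\ge1}\mathbb E\Big[\big(\mathbb E[u_i^t-u_i^{t-1}\mid\mathcal F_{t-1}]\big)^+\Big].$$
This is a one-sided form of the conditional variation of a quasimartingale (Rao, 1969). Jensen's inequality gives $\bar H(C)\le\mathbb EH(C)$. If $U^1,U^2,\dots$ is a martingale, then $\bar H(C)=\mathbb E\|U^1\|_1$.

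### 2.3 Mistake-bounds

**Terms used in the bounds**

- $M$ is the number of mistakes.
- $\bar H\ge\max(1,\bar H(C))$ and $N\ge\mathbb E\sum_t\aleph^t$.
- $\Psi(k)=\min(k+1,L/\delta)$.
- $\Phi(k)=\ln^2\min(k+2,1/\delta)+\min(\delta k,\delta\sqrt{kL},L)$.

**Theorem 1** *Against foresight $k$, tracking Winnow has $\mathbb EM=O(\Psi(k)\bar HL/\delta^2+N/\delta)$.*

**Theorem 2** *Against foresight $k$, algorithm $A$ has $\mathbb EM=O(\Phi(k)\bar HL/\delta^2+N/\delta)$.*

**Theorem 3** *There is a constant $\lambda_0$ with the following property. Let $\delta\le1/100$, $\lambda\ge\max(\lambda_0,\delta^{-10})$, $\zeta=1$, $\bar H\ge8$, $N\ge0$ and $k\in\{0,1,\dots,\infty\}$. There is a problem with these parameters on which every algorithm has*
$$\mathbb EM=\Omega(\Phi(k)\bar HL/\delta^2+N/\delta),$$
*even if it is randomized and knows the distribution of the problem. There is also one on which tracking Winnow has*
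$$\mathbb EM=\Omega(\Psi(k)\bar HL/\delta^2+N/\delta).$$
*In both problems the concept is a martingale.*

## 3. Proof of Mistake-bounds

Most of the proof concerns a single attribute. We drop its index, and often the trial index too. Sums over $t$ run from 1 to $T$, and $\Delta f^t=f^{t+1}-f^t$. For a nonnegative sequence with $q^0=0$, let $h(q)=\sum_t(q^t-q^{t-1})^+$. The total downward movement of such a sequence is also at most $h(q)$.

First we move the target weight into $[a,B]$ by setting $c^t=a+\min(u^t,2/\zeta)$. This map is concave, nondecreasing and 1-Lipschitz, so Jensen's inequality gives
$$\sum_t\mathbb E\Big[\big(\mathbb E[c^t-c^{t-1}\mid\mathcal F_{t-1}]\big)^+\Big]\le\bar h.\tag{1}$$

A hat denotes the latest value that the adversary can see. For finite $k$, let $\hat q^0=q^0$ and $\hat q^t=q^{t+k}$ for $t\ge1$. For $k=\infty$, we use the convention that $\hat q^t=q^0$ for all $t$. Our sequences are constant after trial $T$, so $h(\hat q)\le h(q)$.

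The first part of the next lemma is the summation by parts used by Mesterharm (2003). The second part shows that the adversary cannot profit from movement it has not seen.

**Lemma 4** *Let $f^1,\dots,f^{T+1}$ lie in a fixed interval of length $F$.*

*(i) If $q\ge0$ and $q^0=0$, then $\sum_tq\,\Delta f\le Fh(q)$.*

*(ii) If $f^t$ is determined by the examples before trial $t$ and the foresight is $k$, then $\mathbb E\sum_t(\hat c-a)\Delta f\le F\bar h$.*

**Proof** We may take the interval to be $[0,F]$. Then
$$\sum_tq^t\Delta f^t=\sum_t(q^t-q^{t-1})(F-f^t)-q^T(F-f^{T+1}),$$
which gives (i). Part (ii) is trivial for $k=\infty$. Otherwise take $q=\hat c-a$ and drop the last term. The term for $t=1$ is at most $F(c^{k+1}-c^0)$. Its expectation is at most $F$ times the sum of the first $k+1$ terms of (1). For $t\ge2$, the value $f^t$ is $\mathcal F_{t+k-1}$-measurable. Hence term $t$ has expectation at most $F$ times term $t+k$ of (1). ■

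Next we want to control the movement that the adversary has seen. For each $j\ge1$, define a sequence that follows $c$ but moves only when it must:
$$v_j^0=a,\qquad v_j^t=\min\big(c^t,\ \max(v_j^{t-1},(1-2^{-j})c^t)\big).$$
Induction on $t$ shows that
$$a\le v_1\le v_2\le\dots\le c,\qquad c-v_j\le2^{-j}c.\tag{2}$$
Let $h_j=h(v_j-a)$. When $k$ is finite, each step of $v_j$ enters at most $k$ of the differences $v_j^{t+k}-v_j^t$. Therefore
$$\sum_t|v_j-\hat v_j|\le2kh_j.\tag{3}$$

The quantity $h_j$ is a relative version of truncated variation (Łochowski, 2013). The following bound is a form of Doob's upcrossing inequality, proved path by path in the manner of Acciaio et al. (2013).

**Lemma 5** $\mathbb Eh_j\le2^j\ln(B/a)\,\bar h$.

**Proof** Write $v=v_j$. Telescoping gives
$$\sum_t(c^t-c^{t-1})\ln\frac B{v^{t-1}}=c^T\ln\frac B{v^T}-a\ln\frac Ba+\sum_tc^t\ln\frac{v^t}{v^{t-1}} .$$
When $v$ falls, $c^t=v^t$. When it rises, $c^t=v^t/(1-2^{-j})\ge(1+2^{-j})v^t$. Since $y\ln(y/x)\ge y-x$, the last sum is at least $v^T-a+2^{-j}h_j$.

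Now $c^T\ge v^T\ge a$, and $x+x\ln(B/x)$ is increasing on $(0,B]$. So the right side is at least $2^{-j}h_j$. On the left, each logarithm is $\mathcal F_{t-1}$-measurable and lies in $[0,\ln(B/a)]$. Taking expectations and using (1) proves the lemma. ■

The next lemma connects the target weights to the mistakes. Let $P$ and $D$ be the numbers of promotions and demotions.

**Lemma 6** *For any algorithm and any $0\le\theta\le1$,*
$$\sum_{i,t}c_i^t(g_i^t-\theta|g_i^t|)\ge P-D+(\delta-2\theta-\kappa)M-2\sum_t\aleph^t .$$

**Proof** A nonzero attribute whose weight was truncated contributes at least 2 to $\sum_ic_i^tx_i^t$. On a promotion this sum is therefore at least $\min(2,U^t\cdot X^t)\ge1+\delta-\aleph^t$. On a demotion it is at most $U^t\cdot X^t+a\lambda\le1-\delta+\aleph^t+\kappa$. Multiply these bounds by $1-\theta$ and $-(1+\theta)$ respectively, and add over the mistakes. ■

We need two facts about Winnow. They come from Lemmas 2–7 of Mesterharm (2003), and we include the short proof.

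**Lemma 7** *For tracking Winnow, $P-D\ge-0.51\,\delta M$. Also, $z=\log_\alpha(w/\varepsilon)$ satisfies $\Delta z\ge g$ and stays in a fixed interval of length $O(L/\delta)$.*

**Proof** A promotion adds at most $\delta\sum_iw_ix_i<\delta$ to the total weight. A demotion removes at least $(1-1/\alpha)\sum_i(w_i-\varepsilon)x_i\ge(\delta/\alpha)(1-\delta/50)$. The total never falls below its initial value, so $(1-\delta/50)D\le(1+\delta)P$. If $D\ge P$, this gives $D-P\le\delta(P+D/50)\le0.51\,\delta M$. If $D<P$, the first claim is immediate.

A weight rises only when $wx<1$ and $x\ge\zeta$, so $\varepsilon\le w\le\alpha/\zeta$. The inequality $\Delta z\ge g$ follows from the update. ■

**Theorem 1** *Against foresight $k$, tracking Winnow has $\mathbb EM=O(\Psi(k)\bar HL/\delta^2+N/\delta)$.*

**Proof** We give two choices of a random variable $\Xi$ for which
$$\sum_tc(g-2\kappa|g|)\le a\sum_t|g|+\Xi .\tag{4}$$

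By (2), $c(g-2\kappa|g|)\le v_Jg\le a|g|+(v_J-a)\Delta z$. So we can take $\Xi=\sum_t(v_J-a)\Delta z$. Lemmas 4(i), 5 and 7 give $\mathbb E\Xi=O(\bar hL^2/\delta^2)$.

For finite $k$, let $e=v_J-\hat v_J$. By (2), $|c-\hat c|\le|e|+\kappa\max(c,\hat c)$, and hence $|c-\hat c|\le2|e|+2\kappa c$. So we can also take $\Xi=\sum_t(\hat c-a)\Delta z+2\sum_t|e|$. Lemmas 4(ii), 5 and 7, with (3), give $\mathbb E\Xi=O((k+1)\bar hL/\delta)$.

The better choice has $\mathbb E\Xi=O(\Psi(k)\bar hL/\delta)$. Now sum (4) over the attributes, noting that $a\sum_{i,t}|g_i^t|\le\kappa M$. Lemmas 6 and 7 give
$$0.43\,\delta M\le\sum_i\Xi_i+2\sum_t\aleph^t .$$
Taking expectations completes the proof. ■

We turn to $A_k$. Its weights use a clipped form of the update of Cesa-Bianchi et al. (2007).

**Lemma 8** *Let $w^1=a$, and let $w^{t+1}$ be $w^t(1+\rho\gamma^t)$ clipped to $[a,B]$, where $\rho>0$ and $|\rho\gamma^t|\le1/2$. For any sequence $q^t\in[a,B]$,*
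$$\sum_t(q-w)\gamma\le\frac1\rho\sum_t(q-a)\Delta\ln w+\rho\sum_tq\gamma^2 .$$

**Proof** The function $x-q\ln x$ is convex with its minimum at $q$, so clipping does not increase it. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\Delta w-q\Delta\ln w\le\rho(w-q)\gamma+\rho^2q\gamma^2 .$$
Rearrange and sum over $t$. Finally, $\sum_t(a\Delta\ln w-\Delta w)\le0$ because $w^1=a$ minimizes $x-a\ln x$. ■

The main lemma splits the target weight into pieces, one for each part of the algorithm. Counter $j$ receives a piece whose movement grows like $2^j$, but the range of the counter shrinks like $2^{-j}$. All the counters therefore cost the same.

**Lemma 9** *Let $k\le2L/\delta^2$ or $k=\infty$, and run $A_k$ against foresight $k$. For each attribute there is a random variable $\Xi$ with $\mathbb E\Xi=O(\Phi(k)\bar hL/\delta)$ such that*
$$\sum_t(c-W)g\le\sum_t(36\kappa c+2a)|g|+\Xi .$$

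**Proof** Let
$$e=v_I-\hat v_I,\qquad V=\hat c+a+e^+,\qquad d_j=v_j-v_{j-1}\quad(I<j\le J).$$
By (2), we have $V\ge\hat v_I+e=v_I\ge c/2$, and $0\le d_j\le2^{1-j}c$, and $\hat c\le2\hat v_I=2v_I-2e$. These imply
$$\max(c,\hat c)\le2V,\qquad|d_j-\hat d_j|\le2^{2-j}V,\qquad V\le3c+2e^- .\tag{5}$$
A difference rises by no more than its first term rises plus its second term falls. Therefore
$$h(\hat d_j)\le h(d_j)\le h_j+h_{j-1},\qquad h(e^+)\le2h_I,\qquad h(e^-)\le2h_I .\tag{6}$$
Since $\sum_j(d_j-\hat d_j)=v_J-\hat v_J-e$ and $\sum_js_j=p-1$, we have the identity
$$\begin{aligned}c-W={}&\big[(c-v_J)-(\hat c-\hat v_J)\big]+\sum_j(d_j-\hat d_j-Vs_j)\\&+(\hat c-w)p+(a+e^+-w_+)p-(a+e^--w_-).\end{aligned}$$
We multiply by $g$, sum over $t$, and bound each part.

*The bracket.* By (2) and (5), it contributes at most $2\kappa\sum_tV|g|$.

*The counters.* Let $r=(d_j-\hat d_j)/V$. By (5), $r$ lies in the range of $s_j$. As in projected gradient descent (Zinkevich, 2003), this gives $(r-s_j^{t+1})^2\le(r-s_j^t-\eta g)^2$. Expanding and multiplying by $V/(2\eta)$,
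$$(d_j-\hat d_j-Vs_j)g\le\frac{(d_j-\hat d_j)\Delta s_j}{\eta}-\frac{V\Delta(s_j^2)}{2\eta}+\frac{\eta V|g|}2 .$$
Lemma 4(i), applied to $f=\pm s_j$, and (6) give
$$\sum_t(d_j-\hat d_j)\Delta s_j\le2^{4-j}(h_j+h_{j-1}).$$
For the second term, write $V=2a+(\hat c-a)+e^+$. The constant part contributes at most zero, because $s_j^1=0$. Lemma 4, applied to $f=-s_j^2$, handles the other two parts:
$$\mathbb E\Big[-\sum_tV\Delta(s_j^2)\Big]\le4^{2-j}(\bar h+2\,\mathbb Eh_I).$$
By Lemma 5, both bounds are $O(\bar hL)$ in expectation.

Together the counters contribute $\frac\kappa2\sum_tV|g|$ plus a term with expectation $O((J-I)^2\bar hL/\delta)$. Since $2^{J-I}\le200\min(k+2,1/\delta)$, we have $(J-I)^2=O(\Phi(k))$.

*The slow weight.* Use Lemma 8 with $q=\hat c$ and $\gamma=pg$, and then Lemma 4(ii). The contribution is at most $9\kappa\sum_t\hat c|g|$ plus a term with expectation $O(\bar hL/\delta)$.

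*The fast weights.* We use Lemma 8 with $\gamma=pg$ for $w_+$ and $\gamma=-g$ for $w_-$, followed by Lemma 4(i), (3) and (6). There are three cases.

- If $k<L$, take $q=a$ for both weights and bound the terms containing $e$ directly. The contribution is at most $2a\sum_t|g|+6kh_I$.
- If $L\le k<\infty$, take $q=a+e^\pm$. The contribution is at most $2a\sum_t|g|+O((L/\beta+\beta k)h_I)$, and $L/\beta+\beta k=O(\sqrt{kL})$.
- If $k=\infty$, then $I=1$ and $e^-=0$. Again take $q=a+e^\pm$. The contribution is at most $\sum_t(2a+9\kappa(a+e^+))|g|+O(Lh_1/\delta)$. The last term has expectation $O(\bar hL^2/\delta)$, and $L\le\Phi(\infty)$.

In every case, the terms containing $|g|$ total at most $\sum_t(12\kappa V+2a)|g|$. By (5), this is at most
$$\sum_t(36\kappa c+2a)|g|+24\kappa\sum_te^- .$$
For $k=\infty$ the last sum is zero and we are done.

For finite $k$, the last term is $O(\delta kh_I)$ by (3), and $\delta k\le\min(k,\sqrt{2kL})$. Together with the fast weights, what remains is $O(\min(k,\sqrt{kL})\,h_I)$. The definition of $I$ gives $2^I\le2+2/((k+1)\delta)$. By Lemma 5, the remainder has expectation
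$$O\Big(\frac{\bar hL}\delta\big(1+\delta\min(k,\sqrt{kL})\big)\Big).$$
This is $O(\Phi(k)\bar hL/\delta)$, because $\delta\sqrt{kL}\le2L$. ■

**Theorem 2** *Against foresight $k$, algorithm $A$ has $\mathbb EM=O(\Phi(k)\bar HL/\delta^2+N/\delta)$.*

**Proof** First consider $A_k$ under the conditions of Lemma 9. Its prediction rule gives $\sum_{i,t}W_i^tg_i^t\le P-D$. Sum Lemma 9 over the attributes and apply Lemma 6 with $\theta=36\kappa$. The terms $P-D$ cancel, leaving
$$\frac\delta4M=(\delta-75\kappa)M\le\sum_i\Xi_i+2\sum_t\aleph^t .$$
So $A_k$ satisfies the bound.

An adversary with foresight $k$ also has every larger foresight. If $1\le k\le L/\delta^2$, round $k$ up to a power of two, which changes $\Phi$ by at most a constant factor. If $k>L/\delta^2$, then $\Phi(k)=\Phi(\infty)$. So one of the $O(L)$ algorithms run by $A$ satisfies the bound.

Weighted Majority with factor $1/2$ makes at most $2.41(m+\log_2K)$ mistakes on any sequence where one of its $K$ experts makes $m$ (Littlestone and Warmuth, 1994). The logarithm is absorbed because $\bar H\ge1$. ■

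## 4. Analyzing the Mistake-bounds

### 4.1 Advantages of the Algorithm

Neither upper bound depends on $n$ or $T$. Algorithm $A$ is deterministic and uses $O(L^2)$ arithmetic operations per nonzero attribute on each trial.

One natural source of martingale concepts is a teacher who is still learning. Suppose the labels come from the teacher's current estimate $U^t=\mathbb E[U^*\mid\mathcal F_t]$ of an unknown vector $U^*$. Then $\bar H(C)=\mathbb E\|U^*\|_1$, however often the teacher changes its mind. Without foresight, our bound for following this teacher equals the bound for learning $U^*$ itself.

The proof also gives a bound with no probability in it. Let $H_j$ be the sum of $h_j$ over the attributes. For $k=\infty$, Lemma 9 uses expectations only to bound the $h_j$. Hence, on every fixed sequence, $A_\infty$ makes
$$O\Big(\frac{LH_1+J\sum_{j=1}^J2^{-j}H_j}{\delta^2}+\frac1\delta\sum_t\aleph^t\Big)$$
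mistakes. No rise of $v_j$ exceeds the simultaneous rise of $c$, so $H_j\le H(C)$. The bound is therefore never worse than Theorem 1 of Mesterharm (2003), up to a constant. It is better when the weights oscillate, since oscillations of relative size $2^{-j}$ are discounted by a factor of about $2^{-j}$.

### 4.2 Limitations

Theorem 3 needs $\lambda$ to be a sufficiently large power of $1/\delta$, and we have not tried to reduce the exponent. It concerns Boolean instances, so it does not show that the dependence on $\zeta$ is necessary. Its statement about Winnow applies to the parameters of Section 2.1.

## 5. Bounds on Specific Problems

We now prove Theorem 3. Assume its conditions, and let $\Lambda=\ln\lambda$, so that $\Lambda\le L\le1.1\Lambda$. We use without further comment that $\lambda$ is large and that $1/\delta\le\lambda^{0.1}$. The *null example* is $X=0$ with label 0. It is never noisy.

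The first three problems make the labels independent of the instances while keeping them consistent with the concept. The next lemma reduces this to a construction for one attribute.

**Lemma 10** *Let $T\le\Lambda^3/\delta^2$. Let $Y^1,\dots,Y^T$ be a nonnegative martingale for a filtration $(\mathcal G_t)$, with $\mathbb EY^t=1$ and $\mathbb E(Y^t)^2\le\sqrt\lambda$. Let $(\xi^1,\dots,\xi^T)$ be uniform on $\{-1,1\}^T$, with $\xi^t$ measurable for $\mathcal G_{t+k}$. Suppose $\mathbb E[Y^t\xi^t]\ge2\delta$ for at least $T/2$ values of $t$. Then there is a noise-free martingale problem with foresight $k$ and $\bar H(C)=2$ on which every algorithm has $\mathbb EM\ge T/8$.*

**Proof** Take $n=\lfloor\lambda\rfloor$ independent copies with their joint filtration. Add independent uniform signs $\sigma^t$ to $\mathcal F_0$. Set
$$u_i^t=2Y_i^t/n,\qquad y^t=(1+\sigma^t)/2,\qquad x_i^t=(1+\sigma^t\xi_i^t)/2 .$$
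Use these examples on the $T'\ge T/2$ trials in the hypothesis, and null examples elsewhere. The instances are independent of the signs $\sigma^t$, so every algorithm makes at least $T'/2$ expected mistakes.

Given $\sigma^t$, the value $U^t\cdot X^t$ has mean $1+\sigma^t\mathbb E[Y^t\xi^t]$ and variance at most $4\sqrt\lambda/n$. By Chebyshev's inequality, the chance that any example is noisy is at most $4T\sqrt\lambda/(n\delta^2)\le1/4$. Replace each noisy example by the null example. This needs no extra foresight, and it lowers the expected number of mistakes on the $T'$ trials by at most $T'/4$. ■

### 5.1 Fixed Concept

We need biased sign vectors that can be hidden among uniform ones. All densities are relative to the uniform distribution.

**Lemma 11** *For every $m\ge1$, there is a distribution $Q_m$ on $\{-1,1\}^m$ with density at most $\lambda^{1/4}$ under which each coordinate has mean at least $b_m=\min(1,\sqrt{\Lambda/(32m)})$.*

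**Proof** If $m\le\Lambda/4$, use the all-ones vector. Otherwise take independent signs with mean $\mu=\sqrt{\Lambda/(8m)}$, and condition their sum to lie in $[\mu m/2,3\mu m/2]$. By Chebyshev's inequality, this event has probability at least $1-32/\Lambda\ge1/2$. The density is at most $2\exp(3\mu^2m/2)=2\lambda^{3/16}\le\lambda^{1/4}$. By symmetry, each coordinate has mean at least $\mu/2$. ■

Our martingales will start with $Y^1=\lambda^{1/4}$ with probability $\lambda^{-1/4}$, and with $Y^1=0$ otherwise. Suppose the signs have density $f\le\lambda^{1/4}$ given $Y^1>0$. Given $Y^1=0$, we use signs drawn in advance with density
$$\frac{1-\lambda^{-1/4}f}{1-\lambda^{-1/4}} .$$
The signs are then exactly uniform overall. We call this step *completion*.

Let $m_0=\lfloor\Lambda/(512\delta^2)\rfloor$, so that $b_m\ge4\delta$ for $m\le m_0$. The fixed concept bound is of a familiar kind (compare Sabato et al., 2015), and we include it for completeness.

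**Corollary 12** *With foresight 0, no noise and $\bar H(C)=2$, every algorithm can be forced to make $\Omega(\Lambda/\delta^2)$ expected mistakes.*

**Proof** Let $T=m_0$ and keep $Y$ constant. If $Y^1>0$, use signs drawn in advance from $Q_{m_0}$. Apply completion and Lemma 10. ■

### 5.2 Tracking Weights that Double or Vanish

An attribute can carry only a limited amount of hidden bias. With foresight, the adversary spends this bias just before the weight vanishes, when it is worth the most.

**Corollary 13** *With foresight $k\ge1$, no noise and $\bar H(C)=2$, every algorithm can be forced to make $\Omega(\min(\delta k,\delta\sqrt{k\Lambda},\Lambda)\,\Lambda/\delta^2)$ expected mistakes.*

**Proof** Let $m=\min(k,m_0)$, $d=\lfloor b_m/(4\delta)\rfloor\ge1$ and $K=\lfloor\Lambda/4\rfloor$. There are $K$ phases, each made of $d$ windows of $m$ trials. Draw an offset $o$ uniformly from $\{1,\dots,d\}$ in advance.

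Start $Y$ as above. Immediately after window $o$ of each phase, a fair coin either doubles $Y$ or sets it to zero. This is a martingale with mean 1, and $\mathbb E(Y^t)^2\le2^K\lambda^{1/4}\le\sqrt\lambda$.

Suppose $Y^1>0$. In the window just before $Y$ vanishes, if it does, use signs from $Q_m$. Use independent uniform signs elsewhere. Both kinds of signs are drawn in advance, and choosing between them takes foresight $m$. The resulting distribution is a mixture of distributions with density at most $\lambda^{1/4}$, so completion applies.

A given trial lies in window $o$ with probability $1/d$. If so, the next coin sets $Y$ to zero with probability $1/2$. Hence $\mathbb E[Y^t\xi^t]\ge b_m/(2d)\ge2\delta$. Lemma 10 applies with
$$T=Kdm=\Theta(\Lambda\,mb_m/\delta)=\Theta\big(\min(k,\sqrt{k\Lambda},\Lambda/\delta)\,\Lambda/\delta\big).\qquad■$$

### 5.3 Tracking Geometric Random Walks

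The remaining term of $\Phi$ is forced by independent geometric random walks. We use the classical fact that the Hilbert matrix is bounded while its triangular part grows logarithmically (see Kwapień and Pełczyński, 1970).

**Corollary 14** *With foresight $k\ge1$, no noise and $\bar H(C)=2$, every algorithm can be forced to make $\Omega\big((\Lambda/\delta^2)\ln^2\min(k+2,1/\delta)\big)$ expected mistakes.*

**Proof** Let $m=\min(k,\lfloor1/\delta\rfloor)$, and define the $m\times m$ matrix
$$\Gamma_{sj}=\frac1{\pi(j-s+1/2)}=\frac1{2\pi\mathrm i}\int_0^{2\pi}e^{\mathrm i(j-s+1/2)\theta}\,d\theta .$$
The integral form, with the Cauchy–Schwarz inequality and Parseval's identity, shows that $\Gamma$ has operator norm at most 1.

Let $\tau=10\delta/\ln(m+1)$. Let $T$ be the largest multiple of $m$ not exceeding $\Lambda/(2\tau^2)$, so $T=\Theta(\Lambda/\tau^2)$. Take independent standard normal variables $Z_t$, revealed one per trial, and set
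$$Y^t=\exp\Big(\tau\sum_{s\le t}Z_s-\tau^2t/2\Big).$$
This is a martingale with mean 1, and $\mathbb E(Y^t)^2=e^{\tau^2t}\le\sqrt\lambda$.

Cut the trials into blocks of length $m$. For the vector $Z$ of one block, let
$$Z'=\Gamma^\top Z+(\mathrm{Id}-\Gamma^\top\Gamma)^{1/2}Z'',$$
where $Z''$ is an independent standard normal vector drawn in advance. Then $Z'$ is standard normal. The signs $\xi^t=\operatorname{sign}Z'_t$ are therefore independent and uniform, and they need foresight less than $m$.

Weighting the probability measure by $Y^t$ keeps $Z'_t$ normal with variance 1, and moves its mean to $\tau\sum_{s\le t}\operatorname{Cov}(Z_s,Z'_t)$. If $t$ has position $j\ge m/2$ in its block, this mean is
$$\frac\tau\pi\sum_{l=0}^{j-1}\frac1{l+1/2}\ge\frac\tau\pi\ln(2j+1)\ge3\delta .$$
For these trials, $\mathbb E[Y^t\xi^t]\ge\Pr(|Z_1|\le3\delta)\ge2\delta$. Lemma 10 finishes the proof. ■

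### 5.4 Forcing Winnow to Cycle

Winnow can be made to do much worse. The adversary promotes attributes whose target weights are about to fall, and demotes them once they have fallen.

**Lemma 15** *For $k\ge2$, there is a noise-free martingale problem with foresight $k$ and $\bar H(C)\le7$ on which tracking Winnow has $\mathbb EM=\Omega(\min(k,\Lambda/\delta)\,\Lambda/\delta^2)$.*

**Proof** Say that an attribute is at *level* $l$ if its Winnow weight is $\varepsilon\alpha^l$. Let
$$r_1=\Big\lfloor\frac\Lambda{4\ln\alpha}\Big\rfloor,\quad r=\min(\lfloor k/2\rfloor,r_1),\quad r_0=r_1-r,\quad S=\sum_{l=r_0}^{r_1-1}\varepsilon\alpha^l,\quad q=\Big\lceil\frac1{\alpha S}\Big\rceil .$$
Since $\varepsilon\alpha^{r_1-1}\le S\le\varepsilon\alpha^{r_1}/\delta$, we have $S\le\lambda^{-3/4}/50$ and $\lambda^{3/4}\le q=O(\lambda^{3/4}/\delta)$. Using $qS\le1/\alpha+S$, we get
$$qS+\delta/50<1\le\alpha qS,\qquad qr+1\le\lambda .\tag{7}$$

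*The concept.* There are $2r$ groups, each with $q$ pairs of attributes. Each of these attributes starts with target weight $(1+2\delta)/(qr)$. One more attribute, the helper, has fixed target weight 2.

When a group *tosses*, an independent fair coin picks a loser in each pair. The loser's target weight is multiplied by $1-4\delta$, and its partner's by $1+4\delta$. Tosses occur at fixed times, so the concept is a martingale with $\bar H(C)=2+4(1+2\delta)\le7$.

The main part of the problem consists of rounds of two trials. The groups occupy positions $0,\dots,2r-1$, one in each, and advance by one position modulo $2r$ after each round. A group is *rising* in positions below $r$ and *falling* otherwise. It tosses when it enters position $r$. The groups that start as falling also toss once before the first trial.

The *cohort* of a rising group is the set of losers of its next toss. The cohort of a falling group is the set of losers of its last toss.

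*The rounds.* In each round the adversary presents the union of the rising cohorts with label 1, and then the union of the falling cohorts with label 0. This takes foresight $2r\le k$.

We maintain the following invariant at the start of each round. The cohort in position $j$ is at level $r_0+\min(j,2r-j)$, and the other attributes of its group are at level $r_0$. Winnow's sums on the two instances are then $qS$ and $\alpha qS$. By (7) it errs on both, and the two updates restore the invariant for the new positions. A cohort changes only on entering position 0, when its whole group is at level $r_0$.

*The start.* We establish the invariant with examples that contain the helper and have label 1. These are never noisy. First split the $4qr$ paired attributes into four equal sets, and present each set $r_0$ times. Then spend $r$ trials on the falling cohorts, and finally $r$ trials on the rising cohorts. A cohort that must gain $l$ levels appears in the last $l$ of its $r$ trials.

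On each of these trials, the paired attributes contribute at most $qS$ to Winnow's sum. The helper never passes level $4r_1$, so it contributes at most $\varepsilon\lambda=\delta/50$. By (7), every one of these trials is a promotion. The rising cohort in position $j$ first appears $j+2(r-j)\le k$ trials before its toss takes effect, so the foresight suffices.

*The margins.* Run $2r\ell$ rounds, where $\ell=\lfloor\Lambda/(160\delta^2)\rfloor$. Each group tosses at most $\ell+1$ times. In a round, $U^t\cdot X^t$ is a sum of $qr$ independent terms, one from each pair involved. A coin is independent of the weights before it is tossed. So the mean of this sum is $1+2\delta$ for label 1, and $(1+2\delta)(1-4\delta)\le1-2\delta$ for label 0. Its variance is at most
$$\frac{(1+2\delta)^2(1+16\delta^2)^{\ell+1}}{qr}\le\frac{4\lambda^{0.1}}{qr}.$$
By Chebyshev's inequality, the chance that any of the $4r\ell$ examples is noisy is at most $16\ell\lambda^{0.1}/(q\delta^2)\le\Lambda\lambda^{-1/4}\le1/2$.

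Replace noisy examples by null examples. With probability at least $1/2$ nothing is replaced, and Winnow makes at least $4r\ell$ mistakes. ■

**Proof of Theorem 3** For the first claim, take the strongest applicable result among Corollaries 12–14. It forces $\Omega(\Phi(k)L/\delta^2)$ expected mistakes. For the second claim, take Lemma 15 if $k\ge2$ and Corollary 12 otherwise. This forces $\Omega(\Psi(k)L/\delta^2)$.

Run $\lfloor(\bar H-1)/7\rfloor$ independent copies of the chosen problem, one after another, on disjoint attributes. Hold the target weights of each copy constant before and after its turn. Earlier copies reveal nothing about later ones, and they leave Winnow's weights on the later attributes untouched. The lower bounds therefore add.

Finally, add one attribute with fixed target weight 1, and present it alone $\lfloor N/\delta\rfloor$ times with independent uniform labels. Each of these trials has noise $\delta$ and is a mistake with probability $1/2$. The loss from rounding $N/\delta$ is absorbed by the first term. ■

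## 6. Conclusions

We have given matching bounds on what an adversary gains by seeing a shifting concept $k$ trials ahead. Without foresight, only predictable movement costs mistakes, and tracking Winnow is optimal in the range of Theorem 3. With foresight, Winnow's mistakes grow linearly in $k$ until they have increased by a factor of $L/\delta$. A few counters and fast weights per attribute reduce this factor to the optimal $\Phi(k)$, which is at most $L+\ln^2(1/\delta)$.

Two questions remain. One is the price of foresight on very sparse instances, which our lower bounds do not cover. The other is whether some other choice of $\alpha$ and $\varepsilon$ lets Winnow itself escape the $1/\delta^3$ behavior.
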